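\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{mythm}{Theorem}[section]
\newtheorem{mypro}{Proposition}[section]
\newtheorem{mylem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Rt}{\widetilde{R}_1}
\newcommand{\hb}[1]{\hat{\mathbb{#1}}}
\newcommand{\tb}[1]{\tilde{\mathbb{#1}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Robust Stackelberg Equilibrium of a Stochastic Linear-Quadratic Game with Asymmetric Uncertainties: A Short Derivation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

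\noindent{\bf Abstract:} This paper gives a short proof of the main result of Xiang and Shi on a zero-sum stochastic linear-quadratic Stackelberg game in which the two players guard against different drift disturbances. Under convexity and concavity assumptions, that result characterizes the equilibrium by a Hamiltonian system of dimension $10n$, where $n$ is the state dimension, and puts it in feedback form when an associated Riccati equation is solvable. We invert one self-adjoint operator and expand the leader's payoff once. This gives an optimality system of dimension $3n$, which we show to be equivalent to the large one. No assumption is added and two are removed. The original formulas are proved after correcting two coefficients and some misprints; an example shows that the printed system can give a control that is not optimal.

\vspace{2mm}
\noindent{\bf Keywords:} Stackelberg differential game, model uncertainty, saddle point, forward-backward stochastic differential equation

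\section{Introduction}

In a Stackelberg game the leader commits to a control and the follower then responds. The {\it stochastic linear-quadratic} (SLQ) theory goes back to Bagchi and Ba\c{s}ar \cite{BB}, and its usual method is that of Yong \cite{Yong02}. One describes the follower's response by a {\it forward-backward stochastic differential equation} (FBSDE), takes this as the leader's state equation, appends adjoint equations, and decouples the result by a Riccati equation. For zero-sum games, Mou and Yong \cite{MY} developed a Hilbert space method, and Sun \cite{Sun} obtained the saddle point and its feedback form under uniform convexity and concavity. Sun et al. \cite{SWW} showed that the Stackelberg equilibrium is then the saddle point.

Model uncertainty is often treated by a soft constraint: the disturbance becomes an adversary who pays a quadratic penalty (van den Broek et al. \cite{BES}, Huang and Huang \cite{HH}). Huang et al. \cite{HWW} applied this to Stackelberg games. Xiang and Shi \cite{XS} gave each player an adversary of its own. The two penalized criteria then differ, and the game consists of four nested optimization problems.

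The main result of \cite{XS} is its Theorem 4.2, which characterizes the solution by a Hamiltonian system, together with the feedback representation in its Proposition 5.1. The four problems are solved there in turn. Three of them are control problems for coupled FBSDEs, and the forward state grows from dimension $n$ to $2n$, $5n$ and $10n$. Three intermediate Riccati equations serve to make the successive state equations well posed. Several proofs, including that of Theorem 4.2, are omitted. We know of no other derivation of the result.

In this paper we prove it without solving any control problem for an FBSDE. The contributions are as follows.

$\bullet$ One invertible self-adjoint operator gives both the follower's response and the leader's multiplier. One quadratic identity then solves both of the leader's problems. Under the conditions (H1)--(H5) below, this characterizes the equilibrium by a system of dimension $3n$ (Theorem \ref{thm-small}).

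$\bullet$ The system of \cite{XS}, whose definition also needs the invertibility condition (H6), is equivalent to the small one. Five of its ten forward components vanish, and two more affect nothing else. This proves \cite[Theorem 4.2]{XS} (Theorem \ref{thm-big}). When the final Riccati equation is solvable, \cite[Proposition 5.1]{XS} follows (Theorem \ref{thm-feedback}).

$\bullet$ Our conditions follow from (A1)--(A8) of \cite{XS}. We use neither (A6) nor (A7)(i), and none of the three intermediate Riccati equations.

The formulas of \cite{XS} cannot be proved exactly as printed. Remark \ref{rem-corr} lists the corrections, and Example \ref{ex} shows what goes wrong without them. References to \cite{XS} are to the arXiv version of July 2024.

The tools are standard. The operator form of the cost is as in \cite{MY}, and the coercivity estimate in Lemma \ref{lem-K} is that of Sun et al. \cite{SLY}. The existence of the follower's saddle point is known; see \cite[Theorem 4.4]{Sun} and \cite[Proposition 3.2]{XS25}. Treating follower and disturbance as a saddle pair is also familiar in the hierarchical control of partial differential equations, for instance in \cite{EOR}. The multiplier is the usual adjoint device of bilevel optimization, and the decoupling in Section 5 follows \cite{MaYong,Yong02,XS}. What we add is the reduction to dimension $3n$ and the resulting proof.

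Section 2 formulates the game. Sections 3 and 4 treat the follower and the leader. Section 5 gives the feedback form and the example, and Section 6 concludes.

\section{Preliminaries and problem formulation}

Let $W$ be a one-dimensional Brownian motion on $[0,T]$, with augmented natural filtration $\mathbb{F}$. Let $\cU_1$, $\cU_2$, $\cV$ be the Hilbert spaces of square integrable $\mathbb{F}$-progressive processes with values in $\mathbb{R}^{m_1}$, $\mathbb{R}^{m_2}$, $\mathbb{R}^n$. On these spaces and their products, $\ip{a}{c}:=\E\int_0^Ta^\top c\,\dd t$, with norm $\|\cdot\|$. We write $M\gg0$ if $M(t)\geqslant\delta I$ a.e.\ for some $\delta>0$.

Besides It\^o's formula, we use two textbook facts.
\begin{itemize}
\item A linear SDE or backward SDE (BSDE) with bounded coefficients and square integrable data has a unique solution. The quantity $\E\sup_t|\cdot|^2$ of the solution, and the squared norm of its $\dd W$-coefficient, are bounded by a constant times the squared norm of the data \cite[Chapters 1 and 7]{YZ}.
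\item (Lax--Milgram) A bounded operator $\mathcal{A}$ on a real Hilbert space that satisfies $\ip{\mathcal{A}a}{a}\geqslant\delta\|a\|^2$ for some $\delta>0$ and all $a$ has a bounded inverse.
\end{itemize}
Solutions are always taken in the class of the first fact, so the stochastic integrals in our uses of It\^o's formula have mean zero.

For $(u_1,u_2,f)\in\cU_1\times\cU_2\times\cV$, let $x=\cX(u_1,u_2,f)$ solve
\begin{equation}\label{state}
\dd x=(Ax+B_1u_1+B_2u_2+f)\dd t+(Cx+D_1u_1+D_2u_2+\sigma)\dd W,\qquad x(0)=\xi,
\end{equation}
and put
\[
J(u_1,u_2,f):=\ip{Qx}{x}+\ip{R_1u_1}{u_1}+\ip{R_2u_2}{u_2}+\E\big[x(T)^\top Gx(T)\big].
\]
We write $\cX_0$ and $J_0$ for the same maps with $\xi=0$ and $\sigma=0$.

The disturbance is $f=f_1+f_2$. The follower, who chooses $u_1$, knows neither part and penalizes $f$ with a weight $N$. The leader, who chooses $u_2$, knows $f_1$ and penalizes $f_2$ with a weight $M$. In the notation of \cite{XS}, $N=\frac{\alpha}{2}R_0$ and $M=\frac{\gamma}{2}\hat R_0$.

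\medskip
{\bf(H1)} $A,B_i,C,D_i,\sigma,Q,R_i,N,M$ are bounded deterministic functions, $G$ is constant, $Q,R_i,N,M,G$ are symmetric, $N\gg0$, $M\gg0$, $\xi\in\mathbb{R}^n$ and $f_1\in\cV$.

\medskip
Problem {\bf(Inf-Sup)}: Given $u_2$, find $\bar u_1[u_2]\in\cU_1$ minimizing $\sup_{f\in\cV}F(u_1,f)$, where
\[
F(u_1,f):=J(u_1,u_2,f)-\ip{Nf}{f}.
\]

Problem {\bf(Sup-Inf)}: With
\[
L(u_2,f_2):=J(\bar u_1[u_2],u_2,f_1+f_2)+\ip{Mf_2}{f_2},\qquad L^{wo}(u_2):=\inf_{f_2\in\cV}L(u_2,f_2),
\]
find $(\bar u_2,\bar f_2)$ such that $L(\bar u_2,\bar f_2)=L^{wo}(\bar u_2)=\sup_{u_2\in\cU_2}L^{wo}(u_2)$.

\medskip
The pair $(\bar u_1[\bar u_2],\bar u_2)$ is then a {\it robust Stackelberg equilibrium}. The maximization of $L^{wo}$ is Problem (LQ-L2) of \cite{XS}.

For a solution $x$ of a linear SDE, let $p[x]$ solve the BSDE
\begin{equation}\label{adjoint}
\dd p=(-A^\top p-C^\top\beta+Qx)\dd t+\beta\,\dd W,\qquad p(T)=-Gx(T).
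\end{equation}
For any It\^o process $Y$ with $\dd W$-coefficient $Z$, put
\[
b_i(Y):=B_i^\top Y+D_i^\top Z,\qquad\text{and write}\qquad b_i[x]:=b_i(p[x]),\qquad i=1,2.
\]
These maps are linear. For $a=(u_1,u_2,f)$ and $x=\cX(a)$, define
\[
j(a):=\big(R_1u_1-b_1[x],\ R_2u_2-b_2[x],\ -p[x]\big).
\]
Let $Ha$ be the same expression with $x=\cX_0(a)$. Then $H=(H_{kl})_{k,l=1}^3$ is a bounded linear operator on $\cU_1\times\cU_2\times\cV$, and $j(a+c)=j(a)+Hc$.

\begin{mylem}\label{lem-exp}
Let (H1) hold. Then $H$ is self-adjoint, $J_0(c)=\ip{Hc}{c}$, and
\begin{equation}\label{exp}
J(a+c)=J(a)+2\ip{j(a)}{c}+J_0(c).
\end{equation}
\end{mylem}

\begin{proof}
Let $c=(v_1,v_2,h)$ and $z=\cX_0(c)$, so that $\cX(a+c)=x+z$. It\^o's formula for $p[x]^\top z$ gives
\[
-\E\big[x(T)^\top Gz(T)\big]=\ip{Qx}{z}+\ip{b_1[x]}{v_1}+\ip{b_2[x]}{v_2}+\ip{p[x]}{h}.
\]
Hence
\[
\ip{j(a)}{c}=\ip{Qx}{z}+\ip{R_1u_1}{v_1}+\ip{R_2u_2}{v_2}+\E\big[x(T)^\top Gz(T)\big],
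\]
which is half the cross term in $J(a+c)$. When $\xi=0$ and $\sigma=0$, the same identity says that $\ip{Ha}{c}$ is the symmetric bilinear form of $J_0$.
\end{proof}

\section{Robust Stackelberg strategy for the follower}

The next two assumptions come from (A4) and (A5) of \cite{XS}.

\medskip
{\bf(H2)} There is $\delta>0$ such that $\ip{Nh}{h}-J_0(0,0,h)\geqslant\delta\|h\|^2$ for all $h\in\cV$.

{\bf(H3)} With $\Rt:=R_1+D_1^\top PD_1$ and $S_i:=B_i^\top P+D_i^\top PC$, the equation
\begin{equation}\label{ric}
\dot P+PA+A^\top P+C^\top PC+Q-S_1^\top\Rt^{-1}S_1=0,\qquad P(T)=G,
\end{equation}
has a symmetric solution on $[0,T]$ with $\Rt\gg0$.

\medskip
Define a self-adjoint operator on $\cU_1\times\cV$ by
\[
\cK:=\begin{pmatrix}H_{11}&H_{13}\\H_{31}&H_{33}-N\end{pmatrix}.
\]
Explicitly,
\begin{equation}\label{K}
\cK(v,h)=\big(R_1v-b_1[w],\ -p[w]-Nh\big),\qquad w=\cX_0(v,0,h).
\end{equation}

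\begin{mylem}\label{lem-K}
Let (H1)--(H3) hold. Then $H_{11}\geqslant\delta' I$ for some $\delta'>0$, and $\cK$ has a bounded inverse.
\end{mylem}

\begin{proof}
Let $z=\cX_0(v,0,0)$ and $e=v+\Rt^{-1}S_1z$. It\^o's formula for $z^\top Pz$ and (\ref{ric}) give $J_0(v,0,0)=\ip{\Rt e}{e}$. Substituting $v=e-\Rt^{-1}S_1z$ turns the equation of $z$ into a linear SDE with input $e$. So $\|z\|$, and hence $\|v\|$, is at most a constant times $\|e\|$. This proves the first claim.

Since $H_{31}=H_{13}^*$, the cross terms cancel in
\[
\ip{\cK(v,h)}{(v,-h)}=\ip{H_{11}v}{v}+\ip{(N-H_{33})h}{h}\geqslant\delta'\|v\|^2+\delta\|h\|^2.
\]
Apply the Lax--Milgram lemma to $\mathrm{diag}(I,-I)\,\cK$.
\end{proof}

\begin{mypro}\label{prop-F}
Let (H1)--(H3) hold. For all $u_2\in\cU_2$ and $r\in\cU_1$, the system
\begin{equation}\label{F}
X=\cX\big(u,u_2,-N^{-1}p[X]\big),\qquad R_1u-b_1[X]=r
\end{equation}
has a unique solution $(X,u)$. For $r=0$, the control $u$ is the unique solution $\bar u_1[u_2]$ of Problem (Inf-Sup), and $\bar f=-N^{-1}p[X]$ is its unique worst-case disturbance. Moreover,
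\begin{equation}\label{Pi}
\bar u_1[u_2+v_2]=\bar u_1[u_2]+\Pi_1v_2,\qquad\text{where}\quad(\Pi_1v_2,\Pi_3v_2):=-\cK^{-1}(H_{12}v_2,H_{32}v_2).
\end{equation}
\end{mypro}

\begin{proof}
System (\ref{F}) says that $(j_1(a),\,j_3(a)-Nf)=(r,0)$ at $a=(u,u_2,f)$. The left side is affine, with linear part $\cK(u,f)+(H_{12}u_2,H_{32}u_2)$. Lemma \ref{lem-K} gives existence, uniqueness and the dependence on $u_2$ stated in (\ref{Pi}).

For $r=0$, (\ref{exp}) gives
\[
F(u+v,\bar f)=F(u,\bar f)+\ip{H_{11}v}{v},\qquad F(u,\bar f+h)=F(u,\bar f)-\ip{(N-H_{33})h}{h}.
\]
So $\bar f$ is the unique maximizer of $F(u,\cdot)$, and for $v\neq0$,
\[
\sup_fF(u+v,f)\geqslant F(u+v,\bar f)>F(u,\bar f)=\sup_fF(u,f).\qedhere
\]
\end{proof}

\section{Robust Stackelberg strategy for the leader}

By (\ref{Pi}), $L$ is a quadratic functional with homogeneous part
\[
L_0(v_2,g):=J_0(\Pi_1v_2,v_2,g)+\ip{Mg}{g}.
\]

{\bf(H4)} $L_0(0,g)>0$ for all $g\neq0$.

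{\bf(H5)} $\kappa(v_2):=\inf_{g\in\cV}L_0(v_2,g)$ is finite and negative for all $v_2\neq0$.

\medskip
Here (H4) is (A7)(iii) of \cite{XS}, and (H5) follows from (A8)(ii); see Remark \ref{rem-ass}. As in \cite{XS}, neither inequality is required to be uniform.

\subsection{Problem (Sup-Inf)}

\begin{mythm}\label{thm-small}
Let (H1)--(H5) hold. Problem (Sup-Inf) is solvable if and only if the system
\begin{equation}\label{small}
\left\{\begin{aligned}
\bar x&=\cX\big(u_1,u_2,-N^{-1}p[\bar x]\big),& R_1u_1&=b_1[\bar x],\\
x&=\cX\big(u_1,u_2,f_1+M^{-1}p[x]\big),\qquad& R_2u_2&=b_2[x-w],\\
w&=\cX_0\big(v,0,-N^{-1}p[w]\big),& R_1(u_1-v)&=b_1[x-w]
\end{aligned}\right.
\end{equation}
has a solution $(\bar x,x,w,u_1,u_2,v)$. Both solutions are then unique, and
\begin{equation}\label{eq}
\bar u_1=u_1,\qquad\bar u_2=u_2,\qquad\bar f=-N^{-1}p[\bar x],\qquad\bar f_2=M^{-1}p[x].
\end{equation}
\end{mythm}

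\begin{proof}
Fix any $(u_2,f_2)$. By Proposition \ref{prop-F}, the first line of (\ref{small}) determines $\bar x$ and $u_1=\bar u_1[u_2]$. Put $x=\cX(u_1,u_2,f_1+f_2)$. By (\ref{K}), the third line says that
\[
\cK(v,h)=(R_1u_1-b_1[x],\,0),\qquad w=\cX_0(v,0,h),
\]
so it has exactly one solution $(v,w)$. Since $\cK$ and $H$ are self-adjoint, for every $v_2\in\cU_2$,
\[
\ip{R_1u_1-b_1[x]}{\Pi_1v_2}=\ip{(v,h)}{\cK(\Pi_1v_2,\Pi_3v_2)}=-\ip{H_{21}v+H_{23}h}{v_2}=\ip{b_2[w]}{v_2}.
\]
Put $\ell:=R_2u_2-b_2[x-w]$. Then (\ref{exp}) with $c=(\Pi_1v_2,v_2,g)$ yields
\begin{equation}\label{key}
L(u_2+v_2,f_2+g)=L(u_2,f_2)+2\ip{\ell}{v_2}+2\ip{Mf_2-p[x]}{g}+L_0(v_2,g).
\end{equation}

Take $v_2=0$. By (H4), $f_2$ minimizes $L(u_2,\cdot)$ if and only if $Mf_2=p[x]$, and it is then the only minimizer. In that case, taking the infimum over $g$ in (\ref{key}) gives
\[
L^{wo}(u_2+v_2)=L^{wo}(u_2)+2\ip{\ell}{v_2}+\kappa(v_2).
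\]
We have $\kappa(\lambda v_2)=\lambda^2\kappa(v_2)$ for real $\lambda$. So by (H5), $u_2$ maximizes $L^{wo}$ if and only if $\ell=0$, and it is then the only maximizer. The conditions $Mf_2=p[x]$ and $\ell=0$ are the second line of (\ref{small}).
\end{proof}

\subsection{The Hamiltonian system}

Theorem \ref{thm-small} characterizes the equilibrium. To obtain the form given in \cite{XS}, we write the Hamiltonian system of that paper in components. Most of it consists of four copies of the following {\it block}, with input $r$, control $u$ and unknown processes $(X,X',Y,Y')$:
\begin{equation}\label{block}
\left\{\begin{aligned}
\Rt u&=b_1(Y)-S_1X-D_1^\top P(D_2u_2+\sigma)+r,\\
X&=\cX(u,u_2,-N^{-1}Y'),\qquad X'=\cX_0\big(0,0,N^{-1}(Y-Y'-PX)\big),\qquad Y'=p[X],\\
\dd Y&=\big[-A^\top Y-C^\top Z+S_1^\top(u+\Rt^{-1}S_1X)+S_2^\top u_2+C^\top P\sigma\\
&\qquad-PN^{-1}Y'-QX'\big]\dd t+Z\,\dd W,\qquad Y(T)=GX'(T).
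\end{aligned}\right.
\end{equation}
A block is {\it homogeneous} if $\xi$, $\sigma$ and $u_2$ are replaced by $0$ in it.

\begin{mylem}\label{lem-block}
Let (H1)--(H3) hold. Then (\ref{block}) is equivalent to (\ref{F}) together with
\[
X'=0,\qquad Y'=p[X],\qquad Y=p[X]+PX.
\]
In particular, it has a unique solution for all $u_2$ and $r$.
\end{mylem}

\begin{proof}
Given the equation for $X$, It\^o's formula and (\ref{ric}) show that $PX$ has $\dd W$-coefficient $\pi:=P(CX+D_1u+D_2u_2+\sigma)$ and drift
\[
-A^\top PX-C^\top\pi+S_1^\top(u+\Rt^{-1}S_1X)+S_2^\top u_2+C^\top P\sigma-PN^{-1}Y'-QX.
\]
Subtracting, we see that the equation for $Y$ says $Y-PX=p[X-X']$. The equation for $X'$ then reads $X'=\cX_0(0,0,h)$ with $Nh=-p[X']$. This is $(N-H_{33})h=0$, so by (H2) it is equivalent to $X'=0$. Finally,
\begin{equation}\label{bPX}
b_i(PX)=S_iX+D_i^\top P(D_1u+D_2u_2+\sigma),
\end{equation}
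so the first line of (\ref{block}) becomes $R_1u=b_1[X]+r$.
\end{proof}

Put $D_{12}:=D_1^\top PD_2$, $R:=\Rt^{-1}R_1\Rt^{-1}$ and $\mathbf{R}:=R_2+D_{12}^\top RD_{12}$. Assumption (A8)(i) of \cite{XS} is $-\mathbf{R}\gg0$. We need only the following.

\medskip
{\bf(H6)} $\mathbf{R}$ has a bounded inverse.

\medskip
The Hamiltonian system has forward unknowns $X_1,\dots,X_{10}$ and backward unknowns $Y_1,\dots,Y_{10}$, all with values in $\mathbb{R}^n$. It consists of the four blocks
\begin{equation}\label{table}
\begin{array}{c|c|c|c|c}
&(X,X',Y,Y')&u&r&\text{homogeneous}\\\hline
\mathrm{I}&(X_2,X_3,Y_9,Y_{10})&u_1&0&\text{no}\\
\mathrm{II}&(X_9,-X_{10},-Y_2,Y_3)&v&R_1u_1-b_1(Y_1)&\text{yes}\\
\mathrm{III}&(X_4,-X_5,-Y_7,Y_8)&v'&-b_1(Y_6)&\text{yes}\\
\mathrm{IV}&(X_7,X_8,Y_4,Y_5)&v''&0&\text{yes}
\end{array}
\end{equation}
and the equations
\begin{align}
X_1&=\cX(u_1,u_2,f_1+M^{-1}Y_6),\qquad Y_6=p[X_1],\label{X1}\\
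X_6&=\cX_0\big(v'',0,M^{-1}(Y_6-Y_1)\big),\qquad Y_1=p[X_1-X_6],\label{X6}\\
\mathbf{R}u_2&=b_2(Y_1+Y_2)+S_2X_9-D_{12}^\top\Rt^{-1}\big[b_1(Y_1+Y_2)+S_1X_9\big]\notag\\
&\qquad+D_{12}^\top R\big[b_1(Y_9)-S_1X_2-D_1^\top P\sigma\big].\label{u2}
\end{align}
Stack the $X_k$ into $\hb X$, the $Y_k$ into $\hb Y$, and the $\dd W$-coefficients of the $Y_k$ into $\hb Z$. Equation (\ref{u2}) and the first lines of the blocks express $u_2,u_1,v,v',v''$, in this order, as affine functions of $(\hb X,\hb Y,\hb Z)$. Substituting them gives
\begin{equation}\label{big}
\left\{\begin{aligned}
\dd\hb X&=\big(\hb A_1\hb X+\hb B_1\hb Y+\hb B_2\hb Z+\hb F\big)\dd t+\big(\hb C_1\hb X+\hb D_1\hb Y+\hb D_2\hb Z+\hat\Sigma\big)\dd W,\\
\dd\hb Y&=\big(-\hb A_2^\top\hb Y-\hb C_2^\top\hb Z+\hb Q\hb X+\hat\Upsilon\big)\dd t+\hb Z\,\dd W,\\
\hb X(0)&=\hat\Xi,\qquad\hb Y(T)=\hb G\hb X(T).
\end{aligned}\right.
\end{equation}
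This substitution defines the coefficients. The matrices are bounded and deterministic, and $\hb F,\hat\Sigma,\hat\Upsilon$ are square integrable. System (\ref{big}) and formula (\ref{u2}) are \cite[(4.16), (4.17)]{XS}, corrected as in Remark \ref{rem-corr}.

\begin{mythm}\label{thm-big}
Let (H1)--(H6) hold. Problem (Sup-Inf) is solvable if and only if (\ref{big}) has a solution, and that solution is then unique. The optimal control $\bar u_2$ is given by (\ref{u2}), and
\begin{equation}\label{u1}
\bar u_1=\Rt^{-1}\big[b_1(Y_9)-S_1X_2-D_1^\top P(D_2\bar u_2+\sigma)\big],\qquad\bar f=-N^{-1}Y_{10},\qquad\bar f_2=M^{-1}Y_6.
\end{equation}
\end{mythm}

\begin{proof}
We show that $(\bar x,x,w)=(X_2,X_1,X_9)$ gives a bijection between the solutions of (\ref{table})--(\ref{u2}) and those of (\ref{small}).

By Lemma \ref{lem-block}, block IV has only the zero solution. Then (\ref{X6}) reads $X_6=\cX_0(0,0,g)$ with $Mg=p[X_6]$, that is, $(M+H_{33})g=0$. By (H4), it is equivalent to $X_6=0$ and $Y_1=Y_6=p[x]$. Block III has exactly one solution for each $Y_6$, and its unknowns occur nowhere else.

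By Lemma \ref{lem-block} again, blocks I and II are the first and third lines of (\ref{small}), together with formulas for their remaining unknowns. One of these formulas is $Y_2+Pw=-p[w]$. Equation (\ref{X1}) is the equation for $x$.

It remains to compare the equations for $u_2$. By the first lines of blocks II and I, the two square brackets in (\ref{u2}) equal $R_1u_1-\Rt v$ and $\Rt u_1+D_{12}u_2$. So, using (\ref{bPX}), equation (\ref{u2}) is equivalent to
\[
R_2u_2=b_2(Y_1+Y_2)+S_2w+D_{12}^\top v=b_2(Y_1+Y_2+Pw)=b_2[x-w].
\]
This establishes the bijection, and Theorem \ref{thm-small} completes the proof.
\end{proof}

The next three remarks compare our statement with that of \cite{XS}. The proofs do not depend on them.

\begin{Remark}[Corrections]\label{rem-corr}
The follower's system \cite[(3.17), (3.18)]{XS} arises from \cite[(3.3), (3.14), (3.15)]{XS} by the change of variable $\bar y=y+P\bar x$. The computation in Lemma \ref{lem-block} shows that the result is block I. Two printed coefficients must therefore be changed.
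\begin{itemize}
\item[(a)] The terminal value is $\bar y(T)=G\bar q(T)$, without the term $-G\bar x(T)$. So the first rows of $\hat G$ and $\check G$ are $(0,G)$ and $(0,0,G)$.
\item[(b)] The first entry of $\hat v$ is $(C-D_1\Rt^{-1}S_1)^\top P\sigma$, in place of $C^\top P\sigma$.
\end{itemize}
The other changes are misprints. In Section 4 of \cite{XS} we read the undefined $\hat A$ as $\hat A_2$, the $\mathbb{F}$ in $\hb Q$ as $\mathbb{F}_2$, the second $\mathbb{L}_2$ as $\mathbb{L}_3$, and the $G$ in $\tilde J_2''$ as $\bar{\mathbb{G}}$. The matrices there force $(Y_6,\dots,Y_{10})=(\tilde x,\tilde{\bar x},\tilde{\bar q},\bar y,\bar p)$, which is not the order in which these components are listed. Formula \cite[(4.17)]{XS} is right when its variables are read by their listed positions. In Section 5 of \cite{XS}, the selectors $M_4,M_5,M_6$ should pick positions $9,10,6$, the $\hb C$ in $\tb C$ is $\hb C_1$, and $\hat P\hat\Lambda$ should be $\hat P\hat\Sigma+\hat\Lambda$.
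\end{Remark}

\begin{Remark}[The matrix form]
We use here the unhatted matrices of \cite{XS}. Split $\hb X=(\mathbb{X},\mathbb{X}^*)$, $\hb Y=(\mathbb{Y}^*,\mathbb{Y})$ and $\hb Z=(\mathbb{Z}^*,\mathbb{Z})$ into halves. In \cite[(4.16)]{XS}, the terms containing the inverse of $\mathbf{R}$ combine into multiples of the control (\ref{u2}). That system then consists of \cite[(4.9)]{XS} and
\[
\begin{aligned}
\dd\mathbb{X}^*&=(\mathbb{A}\mathbb{X}^*-\mathbb{B}_1^\top\mathbb{Y}^*-\mathbb{D}_1^\top\mathbb{Z}^*+c_Y)\dd t+(\mathbb{C}\mathbb{X}^*-\mathbb{B}_3^\top\mathbb{Y}^*-\mathbb{D}_3^\top\mathbb{Z}^*+c_Z)\dd W,\\
\dd\mathbb{Y}^*&=(-\mathbb{A}^\top\mathbb{Y}^*-\mathbb{C}^\top\mathbb{Z}^*-\mathbb{Q}^\top\mathbb{X}^*+c_X)\dd t+\mathbb{Z}^*\dd W,\\
\mathbb{X}^*(0)&=0,\qquad\mathbb{Y}^*(T)=-\bar{\mathbb{G}}\mathbb{X}(T)-\mathbb{G}^\top\mathbb{X}^*(T).
\end{aligned}
\]
With $\eta:=\Rt^{-1}R_1u_1$, the terms coming from the cost are the columns
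\[
c_X=(QX_1,-S_1^\top\eta,0,0,0),\quad c_Y=(M^{-1}Y_6,0,0,B_1\eta,0),\quad c_Z=(0,0,0,D_1\eta,0).
\]
The rows of \cite[(4.9)]{XS} are blocks I and III and (\ref{X1}). The rows displayed here are blocks II and IV and (\ref{X6}).
\end{Remark}

\begin{Remark}[The assumptions]\label{rem-ass}
(H1) collects (A1)--(A3) and (A7)(ii) of \cite{XS}. Boundedness of the penalty weights is implicit there, since the costs are finite on $\cV$.

Assumption (A8)(ii) says that a functional $\tilde J_2''(v_2)$ is positive for $v_2\neq0$. It is defined through a solution of \cite[(4.15)]{XS}, which consists of blocks I and III and (\ref{X1}) with $\xi=\sigma=f_1=0$ and $u_2=v_2$. For that solution $u_1=\Pi_1v_2$, and $g=M^{-1}Y_6$ minimizes $L_0(v_2,\cdot)$ by (\ref{key}) and (H4). Hence $\tilde J_2''(v_2)=-L_0(v_2,g)=-\kappa(v_2)$, and (H5) follows. As these infima are attained, (\ref{key}) also shows that a worst-case $f_2$ exists for every $u_2$ once it exists for one. So under (A8), solvability in our sense agrees with solvability of Problem (LQ-L2).
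\end{Remark}

\section{Robust Stackelberg equilibrium}

Consider the Riccati equation
\begin{equation}\label{bigric}
\left\{\begin{aligned}
&\dot{\hat P}+\hat P\hb A_1+\hb A_2^\top\hat P+\hat P\hb B_1\hat P-\hb Q+(\hb C_2^\top+\hat P\hb B_2)\Gamma=0,\qquad\hat P(T)=\hb G,\\
&\Gamma:=(I-\hat P\hb D_2)^{-1}\hat P(\hb C_1+\hb D_1\hat P).
\end{aligned}\right.
\end{equation}
As usual, a solution is an absolutely continuous $\hat P$ on $[0,T]$ for which the inverse in (\ref{bigric}) exists and is bounded. Given one, let $(\hat\varphi,\hat\Lambda)$ solve the linear BSDE
\begin{equation}\label{phi}
\left\{\begin{aligned}
&\dd\hat\varphi=-\big[(\hb A_2^\top+\hat P\hb B_1)\hat\varphi+(\hb C_2^\top+\hat P\hb B_2)\zeta+\hat P\hb F-\hat\Upsilon\big]\dd t+\hat\Lambda\,\dd W,\qquad\hat\varphi(T)=0,\\
&\zeta:=(I-\hat P\hb D_2)^{-1}(\hat P\hb D_1\hat\varphi+\hat P\hat\Sigma+\hat\Lambda).
\end{aligned}\right.
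\end{equation}
The substitution
\begin{equation}\label{ansatz}
\hb Y=\hat P\hb X+\hat\varphi,\qquad\hb Z=\Gamma\hb X+\zeta
\end{equation}
turns the forward equation of (\ref{big}) into
\begin{equation}\label{closed}
\dd\hb X=(\tb A\hb X+\tb B)\dd t+(\tb C\hb X+\tb D)\dd W,\qquad\hb X(0)=\hat\Xi,
\end{equation}
where
\[
\begin{aligned}
\tb A&:=\hb A_1+\hb B_1\hat P+\hb B_2\Gamma,\qquad&\tb B&:=\hb B_1\hat\varphi+\hb B_2\zeta+\hb F,\\
\tb C&:=\hb C_1+\hb D_1\hat P+\hb D_2\Gamma,&\tb D&:=\hb D_1\hat\varphi+\hb D_2\zeta+\hat\Sigma.
\end{aligned}
\]
It also turns the controls in (\ref{u2}) and (\ref{u1}) into affine functions $\Theta_2\hb X+\theta_2$ and $\Theta_1\hb X+\theta_1$. This defines bounded deterministic matrices $\Theta_i$ and processes $\theta_i\in\cU_i$.

Let $e_k$ be the $n\times10n$ matrix that selects the $k$th component. The following equations are linear, so they have unique solutions, and $\mathbb{L}$ is symmetric:
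\begin{align}
&\dot{\mathbb{L}}+\mathbb{L}\tb A+\tb A^\top\mathbb{L}+\tb C^\top\mathbb{L}\tb C+e_1^\top Qe_1+\sum_{i=1}^2\Theta_i^\top R_i\Theta_i=0,\qquad\mathbb{L}(T)=e_1^\top Ge_1,\label{lyap}\\
&\dd\psi=-\Big[\tb A^\top\psi+\tb C^\top\bar\psi+\mathbb{L}\tb B+\tb C^\top\mathbb{L}\tb D+\sum_{i=1}^2\Theta_i^\top R_i\theta_i\Big]\dd t+\bar\psi\,\dd W,\qquad\psi(T)=0.\label{psi}
\end{align}

\begin{mythm}\label{thm-feedback}
Let (H1)--(H6) hold, and suppose that (\ref{bigric}) has a solution. Then the robust Stackelberg equilibrium exists and is unique. With $\hb X$ the solution of (\ref{closed}), it is given by
\[
\bar u_i=\Theta_i\hb X+\theta_i\quad(i=1,2),\qquad\bar f=-N^{-1}e_{10}(\hat P\hb X+\hat\varphi),\qquad\bar f_2=M^{-1}e_6(\hat P\hb X+\hat\varphi).
\]
If $\dd\Phi=\tb A\Phi\,\dd t+\tb C\Phi\,\dd W$ and $\Phi(0)=I$, then
\begin{equation}\label{voc}
\hb X(t)=\Phi(t)\Big[\hat\Xi+\int_0^t\Phi^{-1}(\tb B-\tb C\tb D)\dd s+\int_0^t\Phi^{-1}\tb D\,\dd W\Big].
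\end{equation}
The cost $V(\xi):=J(\bar u_1,\bar u_2,f_1+\bar f_2)$ is
\begin{equation}\label{value}
V(\xi)=\hat\Xi^\top\mathbb{L}(0)\hat\Xi+2\hat\Xi^\top\psi(0)+\E\int_0^T\Big[\sum_{i=1}^2\theta_i^\top R_i\theta_i+\tb D^\top\mathbb{L}\tb D+2\tb B^\top\psi+2\tb D^\top\bar\psi\Big]\dd t.
\end{equation}
\end{mythm}

\begin{proof}
Define $(\hb Y,\hb Z)$ by (\ref{ansatz}). The forward equation and the boundary conditions of (\ref{big}) then hold. By the definitions of $\Gamma$ and $\zeta$, the $\dd W$-coefficient of $\hb Y$ is
\[
\hat P(\hb C_1\hb X+\hb D_1\hb Y+\hb D_2\hb Z+\hat\Sigma)+\hat\Lambda=\hb Z.
\]
By (\ref{bigric}) and (\ref{phi}), its drift is
\[
\hb Q\hb X-(\hb A_2^\top+\hat P\hb B_1)\hb Y-(\hb C_2^\top+\hat P\hb B_2)\hb Z+\hat P(\hb B_1\hb Y+\hb B_2\hb Z)+\hat\Upsilon,
\]
which is the drift required in (\ref{big}). So (\ref{big}) has a solution, and Theorem \ref{thm-big} gives the equilibrium and its feedback form.

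Formula (\ref{voc}) is the variation of constants formula for (\ref{closed}); see \cite[Chapter 1]{YZ}.

Finally, apply It\^o's formula to $\hb X^\top\mathbb{L}\hb X+2\psi^\top\hb X$. Its terminal value is $X_1(T)^\top GX_1(T)$. By (\ref{lyap}) and (\ref{psi}), its drift is the integrand of (\ref{value}) minus $X_1^\top QX_1+\sum_i\bar u_i^\top R_i\bar u_i$. Taking expectations gives (\ref{value}).
\end{proof}

\begin{Remark}
One can also decouple in dimension $3n$. Keep only the equations for $(X_1,X_2,X_9)$ and $(Y_6,Y_9,Y_2)$, and substitute in them
\[
X_3=X_{10}=0,\qquad Y_1=Y_6,\qquad Y_{10}=Y_9-PX_2,\qquad Y_3=-Y_2-PX_9.
\]
The result is a closed system of the form (\ref{big}). By the proofs of Lemma \ref{lem-block} and Theorem \ref{thm-big}, it is equivalent to (\ref{small}). The proof of Theorem \ref{thm-feedback} does not depend on the dimension. So under (H1)--(H6) it also gives a feedback on $(x,\bar x,w)$, whenever the corresponding $3n\times3n$ Riccati equation has a solution.
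\end{Remark}

We finish with an example which shows that correction (a) of Remark \ref{rem-corr} is needed.

\begin{Example}\label{ex}
Let $n=m_1=m_2=T=1$ and
\[
A=C=D_1=D_2=Q=\sigma=f_1=0,\quad B_1=B_2=R_1=G=M=1,\quad N=2,\quad R_2=-\rho<0.
\]
Since $0\leqslant J_0(0,0,h)\leqslant\|h\|^2$, conditions (H1)--(H4) and (H6) hold, with $P(t)=1/(2-t)$. Also $0\leqslant\kappa(v_2)+\rho\|v_2\|^2\leqslant c\|v_2\|^2$ with $c$ independent of $\rho$. So (H5) holds for large $\rho$, which we assume.

Look for a solution of (\ref{small}) with constant controls, and put $s=\xi+u_2$. For a deterministic state, $p[x]\equiv-x(1)$. We find
\[
\bar x(1)=-u_1=\tfrac23s,\qquad x(1)=\tfrac16s,\qquad w(1)=2v=-\tfrac13s,\qquad\rho u_2=\tfrac12s.
\]
By Theorem \ref{thm-small}, the unique optimal control is $\bar u_2=\xi/(2\rho-1)$.

With the printed $\check G$, each block has instead the terminal condition $Y(1)=X'(1)-X(1)$. For constant $r$ and $u_2$, such a block has the deterministic solution with
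\[
X'(1)=-X(1),\qquad Y-PX\equiv-3X(1),\qquad u=r-3X(1),\qquad X(1)=\tfrac27(s+r),
\]
where $s$ is replaced by $0$ in a homogeneous block. This gives $u_1=-\frac67s$, $X_1(1)=\frac1{14}s$, $X_6=0$ and $X_9(1)=-\frac{11}{49}s$. Equation (\ref{u2}) becomes $\rho u_2=\frac{73}{98}s$. So the printed system has a solution with $u_2=73\xi/(98\rho-73)$, which is not optimal when $\xi\neq0$.
\end{Example}

\section{Conclusion}

Under (H1)--(H5), the four nested problems of the robust Stackelberg game are settled by the invertibility of $\cK$ and the identity (\ref{key}). The resulting system has three states: the follower's worst-case state, the leader's worst-case state and one multiplier. Under (H6) it is equivalent to the corrected Hamiltonian system of \cite{XS}. As in \cite{XS}, the feedback form assumes that the final Riccati equation is solvable, and we have not studied when this holds.

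\begin{thebibliography}{99}

\bibitem{BB} A. Bagchi, T. Ba\c{s}ar, Stackelberg strategies in linear-quadratic stochastic differential games. {\it J. Optim. Theory Appl.}, 35, 443--464, 1981.

\bibitem{BES} W. A. van den Broek, J. C. Engwerda, J. M. Schumacher, Robust equilibria in indefinite linear-quadratic differential games. {\it J. Optim. Theory Appl.}, 119, 565--595, 2003.

\bibitem{EOR} A. Elgrou, O. Oukdach, A. Rhandi, A hierarchical robust control strategy for stochastic Kuramoto--Sivashinsky--Korteweg--de Vries equations. arXiv:2604.10714, 2026.

\bibitem{HH} J. Huang, M. Huang, Robust mean field linear-quadratic-Gaussian games with unknown $L^2$-disturbance. {\it SIAM J. Control Optim.}, 55, 2811--2840, 2017.

\bibitem{HWW} J. Huang, S. Wang, Z. Wu, Robust Stackelberg differential game with model uncertainty. {\it IEEE Trans. Automat. Control}, 67, 3363--3380, 2022.

\bibitem{MaYong} J. Ma, J. Yong, {\it Forward-Backward Stochastic Differential Equations and Their Applications}. Springer, Berlin, 1999.

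\bibitem{MY} L. Mou, J. Yong, Two-person zero-sum linear quadratic stochastic differential games by a Hilbert space method. {\it J. Ind. Manag. Optim.}, 2, 95--117, 2006.

\bibitem{Sun} J. Sun, Two-person zero-sum stochastic linear-quadratic differential games. {\it SIAM J. Control Optim.}, 59, 2021; arXiv:2005.11701.

\bibitem{SLY} J. Sun, X. Li, J. Yong, Open-loop and closed-loop solvabilities for stochastic linear quadratic optimal control problems. {\it SIAM J. Control Optim.}, 54, 2274--2308, 2016.

\bibitem{SWW} J. Sun, H. Wang, J. Wen, Zero-sum Stackelberg stochastic linear-quadratic differential games. {\it SIAM J. Control Optim.}, 61, 2023; arXiv:2109.14893.

\bibitem{XS} N. Xiang, J. Shi, Stochastic linear-quadratic Stackelberg differential game with asymmetric informational uncertainties: robust optimization approach. arXiv:2407.05728, July 2024.

\bibitem{XS25} N. Xiang, J. Shi, Robust incentive Stackelberg mean field stochastic linear-quadratic differential game with model uncertainty. arXiv:2507.04585, 2025.

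\bibitem{Yong02} J. Yong, A leader-follower stochastic linear quadratic differential game. {\it SIAM J. Control Optim.}, 41, 1015--1041, 2002.

\bibitem{YZ} J. Yong, X. Y. Zhou, {\it Stochastic Controls: Hamiltonian Systems and HJB Equations}. Springer, New York, 1999.

\end{thebibliography}

\end{document}
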